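# A Sharp Threshold for Finite-Sample Data Reliability Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a score computed from finitely many records guarantee that garbling a dataset never pays? Chen, Feng, Kattuman, and Yu showed that their plug-in Gram determinant score preserves the Blackwell ordering of reported datasets in the large-sample limit. We show that with $d\ge3$ labels the limit is indispensable: no score of any form preserves this ordering at any sample size $N\ge 2d+3$. We then determine how much of the ordering can be kept. Suppose each true label occurs at least $n$ times and reports have per-class accuracy at least $\frac12+\gamma$. For every fixed $d\ge3$, preservation changes from impossible to possible at $\gamma=(1+o(1))/\sqrt{8n}$. A reweighted stratified-matching estimator attains this threshold, and once $\gamma\ge1/\sqrt n$ it succeeds for every number of labels and every class imbalance. With two labels, each occurring at least twice, the entire ordering can be preserved.

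## 1 Introduction

A hospital that is paid for the reliability of its diagnostic codes holds one particular dataset, which probably contains mistakes already. The same is true of a vendor selling image labels. A guarantee that perfect data score highest says little to such a source. What matters is whether degrading the data it actually holds can raise its expected score.

Chen et al. [2026] formalize this requirement as preservation of the *Blackwell ordering*. Their plug-in Gram determinant score meets it asymptotically, from a sample size that depends on the experiment and on the reports being compared. Their finite-sample guarantee, for the stratified-matching estimator, covers only comparisons with the truth itself. Can some score preserve the whole ordering in a finite sample?

One might expect so, since determinant mutual information achieves the analogous goal in peer prediction with $2d$ tasks. We show that the answer is no, and we locate the boundary. Our results are as follows.

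- A score that orders reports with at most two errors correctly must, like a determinant, be blind under every linearly dependent experiment. (Section 3.1)
- For $d\ge3$, no score preserves the Blackwell ordering among reports of per-class accuracy at least $\frac12+\gamma$ when $0<\gamma\le\frac1{\sqrt{8n+4}}-\frac1{n+1}$. (Section 3.2)
- A reweighted stratified-matching estimator preserves the ordering when $\gamma\ge1/\sqrt n$, for all $d$. For fixed $d$ it matches the lower bound, including the leading constant. (Section 4.1)
- For $d=2$, a different reweighting removes the threshold. (Section 4.2)

Thus about $1/(8\gamma^2)$ records per class are necessary and sufficient.

The obstruction has a simple interpretation. An estimate of squared volume built from disjoint records has negative expectation when two labels are almost completely confused. Garbling a third label shrinks this negative number, and so raises the score. Our lower bound shows that every score inherits this defect.

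### 1.1 Related Work

The model, the ordering and the stratified-matching estimator are due to Chen et al. [2026]. Their impossibility results are proved for scores that are functions of the joint distribution of reports and observations, and their Blackwell impossibility requires a linearly dependent experiment. Ours covers arbitrary functions of the data under independent experiments, where their large-sample result is positive.

In peer prediction, tasks are i.i.d. and garbling acts independently on each task. Kong [2024] introduced determinant mutual information (DMI), whose expected payment is monotone under such garbling. Zheng et al. [2021] and Aznag et al. [2026] study the limits of that model. Kong [2026] proves that polynomial dependence measures satisfying data processing vanish on rank-deficient distributions. Our Theorem 3.1 is a counterpart of her result for fixed datasets. Her argument passes through distributions with an unused label, whereas ours uses only nearly truthful reports.

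The monotonicity of DMI averages over the agent's signals. Frongillo [2026] shows that truthful reporting remains optimal under DMI after conditioning on the realized signals. Our Theorem 3.2 shows that no score extends such a conditional guarantee from the truth to the whole Blackwell ordering.

We use two classical tools: the Hahn eigenfunctions of the Bernoulli–Laplace chain [Diaconis and Shahshahani 1987; Filmus 2016] and the mixed discriminant [Bapat 1989].

## 2 Model

### 2.1 Basic Setup

We follow Chen et al. [2026]. The true data $x\in[d]^N$ and the report $\hat x\in[d]^N$ are fixed. An *experiment* is a matrix $P$ whose columns $P_1,\dots,P_d$ are distributions on a finite set $\mathcal Y$ with $|\mathcal Y|\ge d$. The observations $y_k\sim P_{x_k}$ are independent. We write $\mathcal P_{\rm indep}$ for the experiments with linearly independent columns.

A *score* is any function $S(\hat x,y)$. A randomized score can be replaced by its mean. A score is *symmetric* if it is unchanged when the records $(\hat x_k,y_k)$ are reordered.

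Let $C_{ij}$ count the records with true label $i$ and reported label $j$. Its row sums are $n_i$ and its column sums are $m_j$. The misreport matrix is $Q=C/N$, and the *confusion matrix* is $R_{ij}=C_{ij}/n_i$. Primes denote the same quantities for a second report $\hat x'$. With $G=P^\top P$, the Gram determinant score is $\Gamma=\det(G)\det(Q)^2$.

### 2.2 Preserving the Blackwell Ordering

Let $\mathcal Q_{\rm reg}$ consist of the pairs $(x,\hat x)$ for which $Q$ is invertible and $Q_{ij}\le Q_{ii}$ for all $i,j$. Within this class, $\hat x\succ^x\hat x'$ means that $R'=RM$ for a row-stochastic $M\ne I$. A score *preserves the Blackwell ordering* on a class if

$$\mathbb E_{y\sim P(x)}S(\hat x,y)>\mathbb E_{y\sim P(x)}S(\hat x',y)$$

whenever $P\in\mathcal P_{\rm indep}$, both pairs belong to the class, and $\hat x\succ^x\hat x'$.

**Definition 2.1.** For $\gamma>0$, the class $\mathcal Q(n,\gamma)$ consists of the pairs with $n_i\ge n$ and $R_{ii}\ge\frac12+\gamma$ for all $i$. The *threshold* $\gamma^*(d,n)$ is the infimum of the $\gamma$ for which some score preserves the Blackwell ordering on $\mathcal Q(n,\gamma)$ at every $N$.

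We have $\mathcal Q(n,\gamma)\subset\mathcal Q_{\rm reg}$. On $\mathcal Q(n,\gamma)$, a garbling $M\ne I$ cannot be a permutation. This excludes a degenerate obstruction that ties allow in $\mathcal Q_{\rm reg}$: for a 3-cycle $\Sigma$, the matrices $(I+\Sigma)/2$ and $(I+\Sigma^{-1})/2$ dominate each other. None of our lower bounds relies on ties.

## 3 Impossibility Results for Finite Samples

### 3.1 Determinant-Like Behavior Is Forced

The Gram determinant vanishes under a dependent experiment, even one that carries useful information. We first show that this blindness is unavoidable.

**Theorem 3.1.** *Let $N>2d$. Suppose a symmetric score $S$ preserves the Blackwell ordering on the pairs in $\mathcal Q_{\rm reg}$ with at most two misreported records. Then, for every linearly dependent $P$ and every $x$, all reports that use each label at least twice have the same expected score.*

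Taking the columns of $P$ to be point masses gives a simple test: these reports must tie whenever $y$ takes fewer than $d$ values. For $d\ge3$, the plug-in Shannon, $\chi^2$ and maximal-correlation scores considered by Chen et al. fail this test. They therefore fail to preserve the ordering even among reports with at most two errors, however large $N$ is.

### 3.2 The Lower Bound

For $n\ge2$, put

$$a_n=\left\lfloor\frac{n+1}2\Bigl(1-\frac1{\sqrt{2n+1}}\Bigr)\right\rfloor+1,\qquad \gamma_n=\frac12-\frac{a_n}{n+1}\ \ge\ \frac1{\sqrt{8n+4}}-\frac1{n+1}.$$

**Theorem 3.2.** *Let $d\ge3$, $n\ge2$ and $0<\gamma\le\gamma_n$. For each $N\ge dn+3$, no score on $N$ records preserves the Blackwell ordering on $\mathcal Q(n,\gamma)$.*

Since $\gamma_2=1/6$, preservation fails at every $N\ge2d+3$, even among reports that get two thirds of each class right. When $N=dn+3$, all true classes in the proof have between $n$ and $n+2$ records, so assuming nearly balanced classes does not help.

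The proof fixes two reports that differ in one record, and varies only the truth and the experiment. In every comparison, the worse report corrupts a record that the better one gets right. The theorem therefore also holds for the Hamming ordering and for every distance ordering of Chen et al.

The key idea is to examine the expected score difference as $P_1$ approaches $P_2$. It vanishes in the limit, by the argument behind Theorem 3.1. Its leading coefficient, as a function of the number of records exchanged between labels 1 and 2, must then be a Hahn polynomial of degree at least two. Every such polynomial becomes negative within $a_n$ exchanges. Both theorems are proved in Appendix B.

## 4 A Score That Attains the Threshold

A *transversal* of $\hat x$ is a tuple $k=(k_1,\dots,k_d)$ of records with $\hat x_{k_j}=j$.

**Definition 4.1.** The *reweighted stratified-matching score* is

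$$S^*(\hat x,y)=N^{-2d}\sum_{k,k'}\det\bigl(\mathbf 1[y_{k_j}=y_{k'_l}]\bigr)_{j,l\in[d]},$$

where the sum is over ordered pairs of disjoint transversals.

This is the estimator of Chen et al., averaged over its internal randomness and multiplied by $\prod_j(1-1/m_j)$. Sampling one pair of transversals and rescaling gives the same expectation. When $|\mathcal Y|=d$, it is also proportional to the DMI payment averaged over task orders, which Aznag et al. [2026] study for $d=2$. Our contribution is its analysis on fixed datasets.

**Example.** Let $\hat x=111\,222\,333$ and $\hat x'=111\,222\,331$. We measure expected scores in units of $N^{-6}\det G$.

| True data | Ordering | Score of $\hat x$ | Score of $\hat x'$ |
|---|---|---|---|
| $111\,222\,333$ | $\hat x\succ\hat x'$ | $216$ | $72$ |
| $112\,122\,333$ | $\hat x\succ\hat x'$ | $-24$ | $-8$ |

The second row shows the reversal described in the introduction.

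### 4.1 Preserving the Ordering Above the Threshold

Write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. Our first guarantee is a finite-sample data processing inequality with no dependence on $d$.

**Theorem 4.2.** *Suppose every true label occurs at least $n$ times, $R'=RM$ with $M$ row-stochastic, and $\|(R')^{-1}\|_\infty\le\sqrt n/2$. Then, for every $P\in\mathcal P_{\rm indep}$,*

$$0<\mathbb E\,S^*(\hat x',y)\le|\det M|\cdot\mathbb E\,S^*(\hat x,y).$$

*In particular, $S^*$ preserves the Blackwell ordering on $\mathcal Q(n,1/\sqrt n)$.*

For example, 16 records per class suffice for reports with per-class accuracy at least 75%. The experiment may be arbitrarily weak, and the two reports may be arbitrarily close.

**Theorem 4.3.** *Fix $d$ and $c>1/\sqrt8$. For all sufficiently large $n$, the score $S^*$ preserves the Blackwell ordering on $\mathcal Q(n,c/\sqrt n)$ at every $N$.*

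Both proofs write $\mathbb E S^*=\Gamma\cdot\mathbb E[\det(I+A)\det(I-A)]$ for a random matrix $A$. Garbling multiplies $\Gamma$ by $\det(M)^2$, and we show that the second factor cannot grow enough to compensate. The details are in Appendix C. Together with Theorem 3.2, these results give the threshold.

**Corollary 4.4.** *For $d\ge3$ and $n\ge4$,*

$$\frac1{\sqrt{8n+4}}-\frac1{n+1}\le\gamma^*(d,n)\le\frac1{\sqrt n}.$$

*For each fixed $d\ge3$, $\ \sqrt{8n}\,\gamma^*(d,n)\to1$ as $n\to\infty$.*

### 4.2 Two Labels

The lower bound needs two labels to confuse and a third to garble. Without the third label, the obstruction disappears.

**Theorem 4.5.** *Let $d=2$. At every $N$, the score $S^*/(m_1m_2)$ preserves the Blackwell ordering on all pairs in $\mathcal Q_{\rm reg}$ with $n_1,n_2\ge2$. Hence $\gamma^*(2,n)=0$ for $n\ge2$.*

## 5 Discussion

**Kernels.** The proofs for Section 4 use the experiment only through $\det G>0$. They remain valid if $\mathbf 1[y=y']$ is replaced by any bounded kernel whose label Gram matrix is positive definite.

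**Expected scores.** As in the original model, our guarantees concern expectations, which govern the incentives of a risk-neutral source. Ranking two reports correctly with high probability can take many more records.

**Weak experiments.** The lower bound uses independent experiments that are close to dependent ones. We do not determine the threshold when a lower bound on the smallest singular value of $P$ is known.

## 6 Conclusion

With three or more labels, the asymptotic Blackwell guarantee for the Gram determinant cannot be turned into an unrestricted finite-sample guarantee by any score. It can be made exact above per-class accuracy $\frac12+(1+o(1))/\sqrt{8n}$, and reweighted stratified matching is optimal for this purpose. It remains open whether the constant $1/\sqrt8$ persists when $d$ grows with $n$.

## A Preliminary: Polynomials and Matrices

We use three standard facts. See Horn and Johnson [2012] for the matrix theory.

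**Fact A.1 (polarization).** Let $H$ be convex, and let a multi-affine function on $H^N$ be symmetric within each block of a partition. If it vanishes whenever its arguments are constant on each block, then it is zero.

**Fact A.2.** A strictly row diagonally dominant matrix with positive diagonal has positive determinant, and its inverse $U$ satisfies $|U_{li}|\le U_{ii}$.

For the second claim, every row other than $i$ annihilates column $i$ of $U$. That column's largest absolute entry is therefore in position $i$, and row $i$ shows that this entry is positive.

**Fact A.3 (Perron–Frobenius).** Suppose an irreducible stochastic matrix with stationary distribution $\pi$ has eigenvalue $-1$. This eigenvalue is simple, with a right eigenvector $\eta$ whose entries are $\pm1$ and left eigenvector $(\eta_i\pi_i)_i$. Also $\sum_i\eta_i\pi_i=0$, so $\sum_i\pi_i^2\le\max_i\pi_i\le\frac12$.

Except for the columns $P_i$, vectors are rows, and $A_i$ denotes row $i$ of $A$. We write $v^{\otimes2}=v^\top v$. For $d\times d$ matrices $Y_1,\dots,Y_d$, the unnormalized mixed discriminant is

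$$\mathcal D(Y_1,\dots,Y_d)=\sum_{\sigma,\tau}\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\prod_iY_i(\sigma(i),\tau(i)),$$

where $\sigma,\tau$ range over permutations of $[d]$. It is multilinear and satisfies $\mathcal D((A_i^\top B_i)_i)=\det A\det B$. Consequently,

$$\mathcal D((W^\top Y_iW)_i)=\det(W)^2\,\mathcal D((Y_i)_i).\tag{1}$$

For a tuple of matrices $X=(X_1,\dots,X_d)$, let $\Psi(X)=\mathcal D((e_i^{\otimes2}-X_i)_i)$. Let $\Psi_i(X;v)$ be the same expression with its $i$th argument replaced by $v^{\otimes2}$. If $A$ has independent mean-zero rows with $\mathbb E A_i^{\otimes2}=X_i$, then multilinearity and Cramer's rule give

$$\begin{aligned}\Psi(X)&=\mathbb E\bigl[\det(I+A)\det(I-A)\bigr],\\ \Psi_i(X;v)&=\mathbb E\bigl[(v\operatorname{adj}(I+A))_i\,(v\operatorname{adj}(I-A))_i\bigr].\end{aligned}\tag{2}$$

## B Proofs and Details in Section 3

Suppose that all records reported as $j$ have true label $j$. Relabeling one of them as $l\ne j$ is then a garbling, with $M=I+e_j^\top(e_l-e_j)/m_j$. These are the only garblings we need.

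Let $\hat x$ have blocks $B_j=\{k:\hat x_k=j\}$, and let $\hat x'$ relabel one record of $B_d$ as 1. Consider four kinds of true data:

- **(a)** $x=\hat x$.
- **(b)** $x=\hat x'$.
- **(c)** $x$ agrees with $\hat x$, except that one record of $B_1$ has a true label $l\in\{2,\dots,d-1\}$.
- **(d)** For $d\ge3$: $x$ agrees with $\hat x$, except that $a$ records of $B_1$ have true label 2 and $a$ records of $B_2$ have true label 1.

In case (b), $\hat x$ is a garbling of $\hat x'$. In the other cases, $\hat x'$ is a garbling of $\hat x$.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Suppose a symmetric score orders $\hat x,\hat x'$ correctly in cases (a)–(c) for all $P\in\mathcal P_{\rm indep}$. Let $g(P)=\mathbb E[S(\hat x,y)-S(\hat x',y)]$ in case (a). Then $g(P)=0$ for every linearly dependent $P$.*

*Proof.* Expected scores are polynomials in $P$, and $\mathcal P_{\rm indep}$ is dense. The assumed inequalities thus hold weakly for all experiments. In particular, $g\ge0$. If $P_1=P_d$, cases (a) and (b) give the same distribution of observations, so $g(P)=0$.

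The expected difference is multi-affine in the distributions of the individual observations, and it is symmetric within $B_1$. Case (c) therefore says that

$$g+\frac1{m_1}\langle\nabla_{P_1}g,\,P_l-P_1\rangle\ge0\qquad(2\le l\le d-1).$$

Move $P_1$ away from $P_l$ along $P_1(t)=P_l+e^t(P_1(0)-P_l)$. While this path stays in the simplex, $dg/dt\le m_1g$. So $e^{-m_1t}g$ is nonnegative and nonincreasing. If $g$ starts at zero, it stays at zero.

Take $P_2,\dots,P_d$ with positive entries. Start from $P_1=P_d$, and move away from $P_2,\dots,P_{d-1}$ in turn. This reaches

$$P_1=P_d+\sum_{l=2}^{d-1}c_l(P_d-P_l)$$

for all sufficiently small $c_l\ge0$. Since $g$ is a polynomial, it vanishes at these points for all real $c_l$ and all $P_2,\dots,P_d$.

The coefficients of a linear relation among distributions sum to zero. We have thus covered every $P$ with a relation that involves $P_1$. If a relation involves $P_l$ but not $P_1$, replace $P_l$ by $(1-\delta)P_l+\delta P_1$ and let $\delta\to0$. ∎

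*Proof of Theorem 3.1.* First let $\hat x,\hat x'$ differ in one record and both use each label at least twice. After renaming labels, they have the form above. In cases (a)–(c), each report has at most two errors. Any true class containing an error has at least three records and exactly one error. All these pairs lie in $\mathcal Q_{\rm reg}$, so Lemma B.1 applies, and it also applies with the two reports interchanged.

Fix a dependent $P$, and let $H$ be the convex hull of its columns. Any $d$ points of $H$ are linearly dependent. View the expected scores of $\hat x$ and $\hat x'$ as multi-affine functions $f,f'$ on $H^N$. Let $\mathcal A$ and $\mathcal A'$ average over the permutations of records that fix $\hat x$ and $\hat x'$, respectively. Lemma B.1 and Fact A.1 give

$$f=\mathcal Af',\qquad f'=\mathcal A'f.$$

Restrict both functions to the tuples $(P_{x_1},\dots,P_{x_N})$, and regard them as vectors indexed by $x\in[d]^N$. The averaging operators are orthogonal projections, so $\|f\|\le\|f'\|\le\|f\|$. Equality forces $\mathcal Af'=f'$, and hence $f=f'$.

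Finally, when $N>2d$, single-record changes connect all reports that use each label at least twice. Block sizes can be adjusted one record at a time. Two records in different blocks can be exchanged after temporarily moving a spare record into one of those blocks, if necessary. ∎

### B.2 Proof of Theorem 3.2

Let $|B_1|=|B_2|=m=n+1$. Let $h$ be a multi-affine polynomial on $\mathbb R^{B_1\cup B_2}$ that is symmetric within each block. Write $h_a(u,v)$ for its value when $m-a$ coordinates of $B_1$ and $a$ coordinates of $B_2$ equal $u$, and the rest equal $v$.

**Lemma B.2.** *If $h_0\not\equiv0$ and $h_0(u,u)\equiv0$, then $h_a(u,v)<0$ for some $0\le a\le a_n$ and distinct $u,v\in(0,1)$.*

*Proof.* Suppose not. Write $h_0=(u-v)^r\tilde h$ with $\tilde h(u,u)\not\equiv0$. Then $1\le r\le m$, because $h_0$ has degree at most $m$ in $u$. Choose $u_0\in(0,1)$ with $\kappa=\tilde h(u_0,u_0)\ne0$. Nonnegativity of $h_0$ forces $r$ to be even and $\kappa>0$.

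*The leading term.* Let $z$ denote coordinates centered at $(u_0,\dots,u_0)$. Expand $h$ in products of an elementary symmetric polynomial of $z_{B_1}$ and one of $z_{B_2}$. The map $h\mapsto h_0$ sends these products to nonzero multiples of distinct monomials, and it preserves degree. The lowest homogeneous part of $h$ is therefore $\kappa H_r$, where

$$H_r(z)=\mathbb E\prod_{s=1}^r(z_{i_s}-z_{j_s})$$

and the indices $i_s\in B_1$ and $j_s\in B_2$ are sampled uniformly without replacement.

Let $\phi_r(a)$ be the value of $H_r$ at the indicator of an $m$-element set with $a$ elements in $B_2$. Then $\phi_r(0)=1$, and

$$h_a(u_0+\delta,u_0)=\kappa\delta^r\phi_r(a)+O(\delta^{r+1}).$$

Hence $\phi_r(a)\ge0$ for $0\le a\le a_n$.

*An eigenvalue equation.* Let $\mathcal U$ be the linear map that sends a squarefree monomial $z^J$ to $\sum_{b\notin J}z^{J\cup\{b\}}$. Checking on monomials shows that every multi-affine $H$ that is homogeneous of degree $r$ satisfies

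$$\sum_{\text{transpositions }\tau}(H-H\circ\tau)=\lambda_rH-\mathcal U\sum_k\partial_kH,\qquad\lambda_r=r(2m-r+1).$$

Since $H_r$ is translation invariant, $\sum_k\partial_kH_r=0$. Evaluating at indicators gives $\mathcal L\phi_r=\lambda_r\phi_r$, where

$$\mathcal L\phi(a)=(m-a)^2\bigl(\phi(a)-\phi(a+1)\bigr)+a^2\bigl(\phi(a)-\phi(a-1)\bigr).$$

This operator is self-adjoint for the weights $\binom ma^2$.

*Comparison with degree two.* Direct calculation gives

$$\phi_2(a)=\frac{(2m-1)(m-2a)^2-m^2}{2m^2(m-1)}.$$

Its roots are more than one apart, and $a_n$ is the first integer above the smaller root. Thus $\phi_2(a)\ge0$ for $a<a_n$, while $\phi_2(a_n)<0$.

Put $\chi(a)=\phi_2(a)\mathbf 1[a<a_n]$. Then $\mathcal L\chi\le\lambda_2\chi$ at $a_n-1$ and at $a_n$, with equality elsewhere. Since $\phi_r\ge0$ up to $a_n$,

$$\lambda_r\langle\phi_r,\chi\rangle=\langle\phi_r,\mathcal L\chi\rangle\le\lambda_2\langle\phi_r,\chi\rangle,\qquad\langle\phi_r,\chi\rangle\ge1.$$

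The eigenvalues $\lambda_r$ increase strictly for $r\le m$, so $r=2$. This contradicts $\phi_2(a_n)<0$. ∎

*Proof of Theorem 3.2.* Suppose $S$ preserves the ordering. Averaging over reorderings of the records keeps this property, so assume that $S$ is symmetric.

Choose $|B_1|=|B_2|=n+1$ and $|B_d|\ge n+1$, with all other blocks of size at least $n$. Consider cases (a)–(d), with $a\le a_n$. Every true class has at least $n$ records. Both reports have per-class accuracy at least $1-a_n/(n+1)\ge\frac12+\gamma$. All these pairs therefore belong to $\mathcal Q(n,\gamma)$.

Fix $P\in\mathcal P_{\rm indep}$. For $l\ge3$, give the observations in $B_l$ the distribution $P_l$. Give observation $k\in B_1\cup B_2$ the distribution $z_kP_1+(1-z_k)P_2$. Let $h(z)=\mathbb E[S(\hat x,y)-S(\hat x',y)]$.

Case (a) gives $h_0(1,0)>0$, and Lemma B.1 gives $h_0(u,u)=0$. For distinct $u,v\in(0,1)$, the value $h_a(u,v)$ is the expected difference in case (d) under an independent experiment. It is thus positive for every $a\le a_n$, contradicting Lemma B.2. ∎

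## C Proofs and Details in Section 4

### C.1 The Expected Score

**Lemma C.1.** *Suppose $R$ is invertible, and let $w_j$ be the rows of $W=R^{-1}$. Then*

$$\mathbb E\,S^*(\hat x,y)=\Gamma\cdot\Psi(X),\qquad X_i=\frac1{n_i}\sum_jR_{ij}\,w_j^{\otimes2}.$$

*Proof.* Disjoint transversals $k,k'$ have independent observations. Their determinant therefore has expectation

$$\det\bigl(G(x_{k_j},x_{k'_l})\bigr)_{j,l}=\operatorname{sgn}(k)\operatorname{sgn}(k')\det G.$$

Here $\operatorname{sgn}(k)$ is the sign of $j\mapsto x_{k_j}$ if that map is a permutation, and zero otherwise.

Index the contributing records by their true labels. Class $i$ has $C_{ij}C_{il}-\mathbf 1[j=l]C_{ij}$ ordered pairs of distinct records reported as $(j,l)$. Hence

$$\mathbb E S^*=N^{-2d}\det(G)\;\mathcal D\bigl((C_i^{\otimes2}-\operatorname{diag}C_i)_i\bigr).\tag{3}$$

Substitute $C_i=n_iR_i$ and apply (1), using $R_iW=e_i$. ∎

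Now suppose $R'=RM$ is invertible. Then $W=MW'$, so $w_j=\sum_lM_{jl}w'_l$. The usual formula for a covariance gives

$$X_i'-X_i=\frac1{2n_i}\sum_jR_{ij}\sum_{l\ne l'}M_{jl}M_{jl'}(w'_l-w'_{l'})^{\otimes2}.$$

Set $X^t=(1-t)X+tX'$ and $\psi(t)=\Psi(X^t)$. The two expected scores are $\Gamma\psi(0)$ and $\Gamma\det(M)^2\psi(1)$. By multilinearity,

$$\psi'(t)=-\sum_{i,j}\frac{R_{ij}}{2n_i}\sum_{l\ne l'}M_{jl}M_{jl'}\,\Psi_i(X^t;w'_l-w'_{l'}).\tag{4}$$

We measure the amount of garbling by

$$\epsilon=\sum_j\sum_{l\ne l'}M_{jl}M_{jl'}=\sum_j\bigl(1-\|M_j\|_2^2\bigr).$$

It is positive unless $M$ is a permutation. Hadamard's inequality gives

$$\det(M)^2\le\prod_j\|M_j\|_2^2\le e^{-\epsilon}.\tag{5}$$

### C.2 Proof of Theorem 4.2

Each $w'_l$ has $\ell_1$-norm at most $\sqrt n/2$. So does each $w_j$, being a convex combination of them.

Choose the rows of $A$ independently as $A_i=\pm w/\sqrt{n_i}$, with a fair sign. Here $w=w_j$ with probability $(1-t)R_{ij}$, and $w=w'_l$ with probability $tR'_{il}$. Then (2) applies to $X^t$, and $\|A\|_\infty\le\frac12$. Both $\det(I\pm A)$ are positive by Fact A.2, so $\psi(t)>0$.

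Let $v=w'_l-w'_{l'}$ and $u^\pm=v(I\pm A)^{-1}$. We have $\|v\|_1\le\sqrt n$, and

$$\tfrac12(u^--u^+)=vA(I-A^2)^{-1},\qquad\|A(I-A^2)^{-1}\|_\infty\le\tfrac23.$$

Using $-ab\le(a-b)^2/4$, we obtain, for every $j$,

$$-\sum_i\frac{R_{ij}}{2n_i}u_i^+u_i^-\le\frac1{2n}\Bigl\|\frac{u^--u^+}2\Bigr\|_1^2\le\frac29.$$

Multiply by $\det(I+A)\det(I-A)$ and take expectations. By (2) and (4), $\psi'(t)\le\frac29\epsilon\,\psi(t)$. By (5), the ratio of the two expected scores is at most

$$\det(M)^2e^{2\epsilon/9}\le|\det M|^{14/9}\le|\det M|.$$

On $\mathcal Q(n,\gamma)$ we have $\|I-R'\|_\infty\le1-2\gamma$, so the Neumann series gives $\|W'\|_\infty\le1/(2\gamma)$. There $M\ne I$ is not a permutation, so $|\det M|<1$. This proves the last assertion. ∎

### C.3 Proof of Theorem 4.3

By (5), it suffices to show that, for large $n$, every ordered pair of reports in the class satisfies

$$\psi(t)>0\quad\text{and}\quad\psi'(t)\le\tfrac12\epsilon\,\psi(t)\qquad(0\le t\le1).\tag{6}$$

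Suppose (6) fails along a sequence of instances and values of $t$, with $n\to\infty$. We have $\epsilon>0$ and $\|W'\|_\infty\le\sqrt n/(2c)$. Pass to a subsequence on which the following bounded quantities converge:

$$t,\quad R,\quad M,\quad R',\quad n/n_i,\quad M_{jl}M_{jl'}/\epsilon\ \ (l\ne l'),\quad W'/\sqrt n.$$

Bars denote limits, and $B=\lim W'/\sqrt n$. Then $\|B\|_\infty\le1/(2c)<\sqrt2$.

**Step 1: the structure of $B$.** The matrix $K=2\bar R'-I$ is stochastic. Since $\bar R'B=B\bar R'=0$, we have $KB=BK=-B$. Let $\mathcal C_1,\dots,\mathcal C_s$ be the recurrent classes on which $K$ has eigenvalue $-1$, and let $\mathcal C$ be their union, which may be empty. Take $\eta$ and $\pi$ on each class from Fact A.3. Let $\Pi$ be the $s\times d$ matrix whose row $\alpha$ equals $\eta_i\pi_i$ on $\mathcal C_\alpha$ and zero elsewhere.

Each row $b$ of $B$ satisfies $b=bK^{2k}$ for all $k$, so it vanishes on transient states. On each recurrent class, it is zero or a left eigenvector for $-1$. Hence $B=F\Pi$ for a $d\times s$ matrix $F$, and $KF=-F$.

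Put $V=\Pi F$. Fact A.3 gives $F_i=\eta_iV_\alpha$ for $i\in\mathcal C_\alpha$. Thus $\|V_\alpha\|_1=\|B_i\|_1$, so $\|V\|_\infty<\sqrt2$. Since recurrent classes are closed,

$$i\in\mathcal C,\ \ \bar R'_{il}>0\quad\Longrightarrow\quad B_l=\pm B_i.\tag{7}$$

**Step 2: one random sign per class.** The matrices $X_i^t$ converge to

$$\bar X_i=\Bigl(\lim\frac n{n_i}\Bigr)\Bigl[(1-\bar t)\sum_j\bar R_{ij}(\bar M_jB)^{\otimes2}+\bar t\sum_l\bar R'_{il}B_l^{\otimes2}\Bigr].$$

For $i\in\mathcal C$, property (7) and the inequality $\bar R'_{il}\ge\bar R_{ij}\bar M_{jl}$ show that $\bar X_i=\beta_iB_i^{\otimes2}$ with $0\le\beta_i\le1$.

Represent $\bar X$ in (2) by a matrix $A$ whose rows lie in the row space of $\Pi$. For $i\in\mathcal C$, take $A_i=\xi_i\sqrt{\beta_i}B_i$ with independent fair signs $\xi_i$. Then $\Pi A=ZV\Pi$, where $Z$ is diagonal with

$$Z_{\alpha\alpha}=\sum_{i\in\mathcal C_\alpha}\pi_i\sqrt{\beta_i}\,\xi_i.$$

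These entries are independent and have mean zero. Their variances $v_\alpha$ are at most $\frac12$ by Fact A.3.

For every real $\lambda$,

$$\det(I+\lambda A)=\det(I+\lambda ZV),\qquad\Pi\operatorname{adj}(I+\lambda A)=\operatorname{adj}(I+\lambda ZV)\,\Pi.$$

The first identity is Sylvester's. The second follows for small $\lambda$ by inverting $\Pi(I+\lambda A)=(I+\lambda ZV)\Pi$, and then for all $\lambda$ because both sides are polynomials.

For $v$ in the row space of $\Pi$, both integrands in (2) are therefore polynomials in $Z$ of degree at most two in each entry. Their expectations are unchanged if we replace the $Z_{\alpha\alpha}$ by independent fair choices of $\pm\sqrt{v_\alpha}$. After this replacement, $\|ZV\|_\infty<1$, so

$$\omega=\det(I+ZV)\det(I-ZV)>0.$$

Writing $U^\pm=F(I\pm ZV)^{-1}\Pi$, we get $\lim\psi(t)=\mathbb E\,\omega>0$ and

$$\Psi_i(\bar X;B_l-B_{l'})=\mathbb E\bigl[\omega\,(U^+_{li}-U^+_{l'i})(U^-_{li}-U^-_{l'i})\bigr].\tag{8}$$

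This is zero for $i\notin\mathcal C$, since column $i$ of $\Pi$ is then zero.

**Step 3: the sign of (8).** Let $\hat Z$ be the $d\times d$ diagonal matrix equal to $Z_{\alpha\alpha}$ on $\mathcal C_\alpha$ and zero elsewhere. Because $1/\sqrt2<2c$, both matrices $R'\pm\hat Z/\sqrt n$ satisfy the hypothesis of Fact A.2. Using $\Pi\hat Z=Z\Pi$,

$$\frac1{\sqrt n}\Bigl(R'\pm\frac{\hat Z}{\sqrt n}\Bigr)^{-1}\longrightarrow B(I\pm\hat ZB)^{-1}=U^\pm.$$

Thus $|U^\pm_{l'i}|\le U^\pm_{ii}$ for all $l'$. If $B_l=\zeta B_i$ with $\zeta\in\{-1,1\}$, then $U^\pm_{li}=\zeta U^\pm_{ii}$. Each difference in (8) is then zero or has sign $\zeta$, so (8) is nonnegative.

**Step 4: the derivative.** Divide (4) by $\epsilon$ and take the limit. The term indexed by $(i,j,l,l')$ tends to

$$-\Bigl(\lim\frac n{2n_i}\Bigr)\,\bar R_{ij}\,\Bigl(\lim\frac{M_{jl}M_{jl'}}\epsilon\Bigr)\,\Psi_i(\bar X;B_l-B_{l'}).$$

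Suppose this limit is nonzero. Then $i\in\mathcal C$ and $\bar R_{ij}>0$. Since $\epsilon\ge M_{jl}(1-M_{jl})$, the limits $\bar M_{jl}$ and $\bar M_{jl'}$ cannot both vanish. By symmetry, assume $\bar M_{jl}>0$. Then $\bar R'_{il}>0$, so (7) and Step 3 show that the term is nonpositive.

We conclude that $\lim\psi'(t)/\epsilon\le0<\lim\psi(t)$. So (6) eventually holds along the subsequence, a contradiction. ∎

### C.4 Proof of Theorem 4.5

Assume $2\le n_1\le n_2$. By (3), $\mathbb ES^*=N^{-4}\det(G)\,\Phi$, where

$$\Phi=C_{11}(C_{11}-1)C_{22}(C_{22}-1)-2C_{11}C_{12}C_{21}C_{22}+C_{12}(C_{12}-1)C_{21}(C_{21}-1).$$

With $\Delta=\det C$, expansion gives

$$N^2\Phi=(N-1)\Delta\bigl[(N-2)\Delta+(m_1-m_2)(n_2-n_1)\bigr]-(N-2)m_1m_2n_1n_2.\tag{9}$$

Put $\sigma=2R_{11}-1\ge0$ and $\tau=2R_{22}-1\ge0$, so that $\Delta=n_1n_2(\sigma+\tau)/2>0$. Define

$$\mu=\frac{m_1-m_2}N=\frac{n_1\sigma-n_2\tau}N,\qquad\theta=\frac{n_2-n_1}{N-2}\in[0,1),$$

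$$\alpha=1+\frac{2\theta}{n_2},\qquad\beta=1-\frac{2\theta}{n_1}>0,\qquad\ell=\alpha\sigma+\beta\tau>0.$$

By (9), $\Phi/(m_1m_2)$ is an increasing affine function, with coefficients depending only on $n_1,n_2$, of

$$\frac{\sigma+\tau}{1-\mu}\cdot\frac{\ell}{1+\mu}.\tag{10}$$

Let $M_{12}=s$, $M_{21}=t$ and $\lambda=1-s-t$. We have $\lambda=\Delta'/\Delta>0$. Garbling gives

$$\sigma'=\lambda\sigma+t-s,\qquad\sigma'+\tau'=\lambda(\sigma+\tau),\qquad\ell'=\lambda\ell+(\alpha-\beta)(t-s),$$

$$1+\mu'=\lambda(1+\mu)+2t,\qquad1-\mu'=\lambda(1-\mu)+2s.$$

The first factor in (10) does not increase, and it strictly decreases if $s>0$. If $t\le s$, then $s>0$ because $M\ne I$, and the second factor does not increase. This settles the case $t\le s$.

Suppose $t>s$. Then $n_1\sigma'$ is a positive integer, so

$$\kappa:=\frac{\ell'}{1+\mu'}\ge\frac{\alpha\sigma'}{1+n_1\sigma'/N}\ge\frac{\alpha N}{n_1(N+1)}>\frac{\theta N}{n_1n_2}=\frac{\alpha-\beta}2.$$

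The strict inequality is equivalent to $n_2>\theta(N-1)=n_2-n_1+\theta$, which holds. It follows that

$$\lambda\bigl(\ell-\kappa(1+\mu)\bigr)=2t\kappa-(\alpha-\beta)(t-s)>0.$$

Hence the second factor in (10) strictly decreases, and so does the expected score. ∎
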